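# COVARIANCE SHRINKAGE IS THE OPTIMAL WEIGHTING FOR THE ASYMPTOTIC LIKELIHOOD-BASED LASSO UNDER INCOHERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under validation sampling, variables can be selected by adding an $\ell_1$ penalty to a quadratic form centered at a preliminary estimator. In fixed dimension, the best weight for this form is the inverse of that estimator's covariance matrix $\Sigma$. We determine the best weight as the dimension tends to infinity. We assume a normal preliminary estimator, i.i.d. symmetric coefficients with finite variance, and a common penalty level. The covariance and weight matrices are deterministic, well conditioned and jointly incoherent, meaning that their products are close to multiples of the identity in an entrywise fourth-power sense. We derive the exact limit law of the estimator. For weights that are functions of $\Sigma$, incoherence is necessary as well as sufficient for such a law to hold throughout the class. At each false selection rate, the optimal inverse weight is the positive part of $\Sigma+aI$, for an explicit $a$. With this weighting, surrogate data never hurt. In an example, it selects almost perfectly, while the weights $\Sigma^{-1}$ and $I$ do hardly better than the empty model.

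*Key words and phrases:* Asymptotic likelihood-based LASSO, covariance shrinkage, preconditioning, universality, validation sampling.

## 1. Introduction

A validation study records inexpensive surrogates on all subjects and the true variables on a few. Chen and Chen (2000) combined the two samples into one estimator $\bar\beta$, with covariance $\Sigma$, without modeling the joint distribution of the measurements. Building on Wang and Leng (2007), Leng and Leung (2011) used this estimator for model selection. Their asymptotic likelihood-based LASSO (ALL) penalizes $(\bar\beta-b)'S(\bar\beta-b)$, where $S$ is a weight matrix. They proved that $S=\Sigma^{-1}$ is optimal when the dimension $p$ is fixed and selection is consistent, and they left high-dimensional problems open.

In that fixed-dimensional limit, every weight selects the correct model, with or without surrogates. The limit therefore cannot say which weight selects best, or whether the surrogates improve selection. To answer these questions we let $p\to\infty$, with coefficients of the same order as their standard errors.

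The answer appears in the simulations of Leng and Leung (2011). At a referee's suggestion they tried the weight $\{0.1I+0.9\Sigma\}^{-1}$, which came second to $\Sigma^{-1}$ with eight covariates. We show that the optimum in high dimensions is a weight of this kind. Our setting has a normal preliminary estimator, i.i.d. symmetric coefficients, one common penalty level, and well-conditioned matrices satisfying the incoherence condition of Section 2.2. There are three main results.

1. All but a vanishing fraction of the coordinates behave like soft thresholding in a scalar normal model, whose parameters solve two explicit equations. This holds for all functions of $\Sigma$ as weights if and only if $\Sigma$ is incoherent.
2. Among all incoherent weights, including those that do not commute with $\Sigma$, the choice $S^{-1}=(\Sigma+aI)_+$ has the greatest power and the stochastically smallest error at a given false selection rate. A singular optimum is approached by positive definite weights. Unless the limiting spectrum is a single point, $\Sigma^{-1}$ is strictly suboptimal at all small false selection rates.
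3. With the optimal weight, reducing $\Sigma$ by means of surrogates never harms selection. The benefit can be nearly the largest possible, even when both $\Sigma^{-1}$ and $I$ lose almost all of it.

Exact limits for the LASSO were proved by Bayati and Montanari (2012) for Gaussian designs. Gerbelot, Abbara and Krzakala (2020) and Li and Sur (2023) studied rotationally invariant designs. The work closest to our first result is that of Dudeja, Sen and Lu (2024) and Wang, Zhong and Fan (2024), who proved universality for nearly deterministic matrices. They require the off-diagonal entries of matrix powers to be $O(p^{-1/2+\epsilon})$, although they allow singular designs. We require no rate of decay, and our condition cannot be weakened.

For least squares, choosing $S$ amounts to preconditioning the design. The weight $I$ gives the Puffer transformation of Jia and Rohe (2015). The weights $(\Sigma+aI)^{-1}$ with $a>0$ give the sparse part of the lava estimator of Chernozhukov, Hansen and Liao (2017); see also Ćevid, Bühlmann and Meinshausen (2020). These papers analyze particular weights. Celentano and Montanari (2022), Wu and Xu (2020) and Kelner et al. (2021) instead vary the penalty. Ma and Ping (2017) found the best linear step within an orthogonal message passing iteration, and our optimization is a constrained form of theirs. To our knowledge, an exact optimality theorem for the weight in the high-dimensional LASSO is new.

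Section 2 gives the setting and Section 3 constructs the optimal weight. Section 4 contains the limit law and the optimality theorem, which Section 5 applies to surrogate data. Section 6 lists the limitations. Proofs are in the Appendix.

## 2. Background

### 2.1. The weighted estimator

Rescale the coefficients so that standard errors are of order one, and write the preliminary estimator as $Z=\beta+\xi\in\mathbb R^p$. For a positive definite $S$ and a fixed $\lambda>0$, let

$$\hat\beta=\arg\min_b\Big\{\tfrac12(Z-b)'S(Z-b)+\lambda\|b\|_1\Big\}. \tag{2.1}$$

Put $M=S^{-1}$ and $v=S(Z-\hat\beta)$. The solution is characterized by

$$\hat\beta+Mv=Z,\qquad v\in\lambda\,\partial\|\hat\beta\|_1 . \tag{2.2}$$

We write $|\cdot|$ for the Euclidean norm. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 2.2. Assumptions

The matrices $\Sigma$ and $M$ are deterministic sequences indexed by $p$.

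**(A1)** The error $\xi$ is $N(0,\Sigma)$. Independently of $\xi$, the $\beta_j$ are i.i.d. copies of a fixed symmetric variable $B$ with $0<EB^2<\infty$.

**(A2)** The eigenvalues of $\Sigma$ and $M$ lie in $[1/C_0,C_0]$ for some constant $C_0$.

**(A3)** (Incoherence) For every finite product $W$ of copies of $\Sigma$ and $M$, there is a number $\langle W\rangle$ such that

$$\frac1p\sum_{j,l=1}^p\big(W-\langle W\rangle I\big)_{jl}^4\longrightarrow0 . \tag{2.3}$$

Necessarily $\langle W\rangle=\lim p^{-1}\mathrm{tr}\,W$. We call $\Sigma$ *incoherent* if (2.3) holds for its powers, and we then write $\nu$ for its limiting spectral distribution.

Since $p^{-1}\sum_{j,l}A_{jl}^4\le\|A\|^4$, property (2.3) extends to linear combinations of products and to their uniform limits in operator norm. Call the resulting algebra $\mathfrak A$. In particular, if $\Sigma$ is incoherent, then (A3) holds for $M=f(\Sigma)$ with any continuous positive $f$.

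Condition (A3) does not make the correlations unimportant. Each correlation is small, but together they can produce any spectrum. Here are three examples.

*Random eigenvectors.* Let $O$ be a Haar orthogonal matrix and let $\|W\|$ be bounded. By concentration of measure, almost surely all entries of $OWO'-(p^{-1}\mathrm{tr}\,W)I$ are $O\{(\log p/p)^{1/2}\}$. Thus $(O\Sigma O',OMO')$ satisfies (A3) whenever the normalized traces of products converge.

*A validation design.* Let $y=x'\beta+\epsilon$ and $\tilde y=\tilde x'\gamma+\tilde\epsilon$, where $x$ is standard normal and $\tilde x-x$ is independent isotropic normal noise. Let $(\epsilon,\tilde\epsilon)$ be normal with known nonsingular covariance, independently of the covariates. Take $n$ validated and $N\ge p$ other subjects, with $\limsup p/n<1$. Adjust the validation least squares estimator by its regression on the difference between the two least squares estimators of $\gamma$.

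Given the covariates, this Chen-Chen type estimator is exactly normal. After scaling by $\sqrt n$, its covariance satisfies $(1-\varrho^2)\Sigma_V\preceq\Sigma\preceq\Sigma_V$. Here $\Sigma_V$ is the validation-only covariance and $\varrho$ is the error correlation. The law of $(\Sigma,\Sigma_V)$ is rotationally invariant, so the first example applies along any subsequence on which the traces converge.

*A deterministic matrix.* Let $A$ be the adjacency matrix of the $d$-dimensional hypercube, so that $p=2^d$. Let $\Sigma=f(A/\sqrt d)$, with $f$ continuous and between two positive constants. The entries of $\Sigma^m$ depend only on Hamming distance. Those at distances $1,\ldots,d-1$ occur at least $d$ times in each row, and hence are $O(d^{-1/2})$. The central limit theorem gives convergence of the diagonal. The antipodal entry is an alternating binomial average and tends to zero. Thus $\Sigma$ is incoherent, although its off-diagonal entries can decay as slowly as $(\log p)^{-1/2}$.

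## 3. The Shrinkage-Weighted LASSO

Let $G$ be standard normal and independent of $B$. Put $\psi_\theta(x)=\max\{-\theta,\min(x,\theta)\}$ and $\mathrm{soft}_\theta(x)=x-\psi_\theta(x)$. For $\tau,\theta>0$, define

$$\alpha=P(|B+\tau G|>\theta),\qquad 
\omega=E\Big\{\tau G-\frac{\psi_\theta(B+\tau G)}{1-\alpha}\Big\}^2
=\frac{E\psi_\theta^2(B+\tau G)}{(1-\alpha)^2}-\tau^2. \tag{3.1}$$

The last equality follows from Stein's identity. Note that $0<\alpha<1$ and $\omega>0$. The behavior of (2.1) is governed by the equations

$$\langle T\rangle=1,\qquad \tau^2=\langle T(\Sigma+\omega I)T\rangle-\omega,
\qquad\text{where }T=\Big\{\alpha I+\frac{(1-\alpha)\lambda}{\theta}M\Big\}^{-1}. \tag{3.2}$$

Here $\tau$ is an effective standard error, $\theta$ is an effective threshold, and $\alpha$ is the fraction of variables selected. Informally, the estimator uses the residuals of other coordinates to predict the noise in a given coordinate. Those residuals carry an additional error of variance $\omega$, so the relevant covariance is $\Sigma+\omega I$.

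Fix $k>0$, which will correspond to the false selection rate $2\Phi(-k)$. For each $\tau>0$, evaluate (3.1) at $\theta=k\tau$ and set

$$h(s)=\min\Big\{\frac1\alpha,\frac{c}{s+\omega}\Big\},\qquad 
\Psi(\tau)=\int h^2(s)(s+\omega)\,d\nu(s)-\omega, \tag{3.3}$$

where $c>0$ is the unique number with $\int h\,d\nu=1$. The Appendix shows that $\tau^2=\Psi(\tau)$ has a smallest positive root $\tau_*$. With $\alpha$, $\omega$ and $c$ evaluated at $\tau_*$, define

$$a=\omega-\alpha c,\qquad M_*=(\Sigma+aI)_+,\qquad \lambda_*=\frac{k\tau_*}{c(1-\alpha)}. \tag{3.4}$$

The positive part is applied to the eigenvalues. When $M_*$ is positive definite, the proposed estimator is (2.1) with $S=(\Sigma+aI)^{-1}$ and $\lambda=\lambda_*$. It costs one ordinary LASSO fit.

## 4. Theoretical Properties

For random vectors $X_1,\ldots,X_p$, write $X_j\rightsquigarrow X$ if $p^{-1}\sum_j\mathcal W_2^2(X_j,X)\to0$, where $\mathcal W_2$ is the quadratic Wasserstein distance between their laws. This gives convergence in distribution for all but $o(p)$ of the individual coordinates.

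**Theorem 1.** (Asymptotic distribution) *Under (A1)–(A3), the equations (3.2) have a unique positive solution $(\tau,\theta)$. The vector $r=\hat\beta+(\theta/\lambda)v$ satisfies $\hat\beta_j=\mathrm{soft}_\theta(r_j)$ and $(\beta_j,r_j)\rightsquigarrow(B,B+\tau G)$. In particular,*

$$(\beta_j,\hat\beta_j)\rightsquigarrow\big(B,\mathrm{soft}_\theta(B+\tau G)\big). \tag{4.1}$$

**Theorem 2.** (Necessity of incoherence) *Let the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$. The following are equivalent.*

*(i) $\Sigma$ is incoherent.*

*(ii) For every continuous positive $f$, every $\lambda>0$ and every $B$ as in (A1), the estimator with $M=f(\Sigma)$ satisfies (4.1) for some constants $\tau,\theta\ge0$.*

Write $k=\theta/\tau$. Each $\beta_j$ has exactly the law of $B$, and $B+\tau G$ has a density. Theorem 1 therefore also gives the limiting selection rates. If $P(B=0)>0$, zero coefficients are selected at the rate $2\Phi(-k)$. Nonzero coefficients are selected at the rate $P(|B/\tau+G|>k\mid B\ne0)$, which we call the power.

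At fixed $k$, the power is strictly decreasing in $\tau$. The limiting estimation error is the point of $[\tau(G-k),\tau(G+k)]$ nearest to $-B$, and its absolute value is nondecreasing in $\tau$. Minimizing $\tau$ therefore maximizes the power and makes the absolute error stochastically smallest.

**Theorem 3.** (Asymptotic optimality) *Assume (A1), and let $\Sigma$ be incoherent with eigenvalues in $[1/C_0,C_0]$. Fix $k>0$, and define $\tau_*$, $a$, $M_*$ and $\lambda_*$ as in Section 3.*

*(i) If $M$ satisfies (A2)–(A3) and $\lambda$ gives $\theta/\tau=k$, then $\tau\ge\tau_*$. Equality requires $p^{-1}\|M-c'M_*\|_F^2\to0$ for some $c'>0$.*

*(ii) If the eigenvalues of $\Sigma+aI$ are bounded below by a positive constant, then $S=(\Sigma+aI)^{-1}$ and $\lambda=\lambda_*$ give $(\tau,\theta)=(\tau_*,k\tau_*)$. In every case, the parameters for $M=M_*+\eta I$ and $\lambda=\lambda_*$ converge to $(\tau_*,k\tau_*)$ as $\eta\downarrow0$.*

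*(iii) As $k\to\infty$, $a\to EB^2$. If $\nu$ is not a point mass, then $S=\Sigma^{-1}$ is strictly suboptimal for all sufficiently large $k$, and $S=I$ is strictly suboptimal for every $k$.*

**Remark 1.** Suppose the truncation in (3.3) is inactive, so that $c=\tau_*^2+\omega$. The limiting mean squared error is $R=\alpha^2\tau_*^2+(1-\alpha)^2\omega$, and (3.4) becomes

$$a=\frac{R-\alpha\tau_*^2}{1-\alpha}.$$

An estimator that selects correctly and has no shrinkage bias would have $R=\alpha\tau_*^2$, giving $a=0$. This agrees with Theorem 4 of Leng and Leung (2011). The correction $a$ measures the departure from that ideal.

The law of $B$ need not be known in order to compare weights. Let $\hat\alpha$ be the fraction of nonzero entries of $\hat\beta$. Let $\hat\kappa$ solve $\mathrm{tr}\,\hat T=p$, where $\hat T=\{\hat\alpha I+(1-\hat\alpha)M/\hat\kappa\}^{-1}$, and put

$$\hat\theta=\lambda\hat\kappa,\qquad 
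\hat q=\frac{\hat\kappa^2|v|^2}{p(1-\hat\alpha)^2},\qquad 
\hat\tau^2=\hat q-\frac{p\hat q-\mathrm{tr}(\hat T\Sigma\hat T)}{\mathrm{tr}\,\hat T^2}.$$

Li and Sur (2023) give related estimators for the ordinary least squares loss.

**Proposition 1.** (Tuning) *Under (A1)–(A3), $(\hat\tau^2,\hat\theta)\to(\tau^2,\theta)$ in probability.*

Thus the false selection rate and the effective standard error can be estimated on any fixed finite grid of values of $(a,\lambda)$ satisfying (A2).

## 5. The Value of Surrogate Data

Let $\Sigma_V$ be the covariance of the estimator based on the validation sample alone. Let $\tau_{*V}$ be the corresponding value of $\tau_*$, for the same $B$ and $k$.

**Theorem 4.** (Surrogates never hurt) *Assume (A1). Let $\Sigma\preceq\Sigma_V$ both be incoherent, with eigenvalues in $[1/C_0,C_0]$. Then $\tau_*\le\tau_{*V}$ for every $k$. The inequality is strict if $\langle\Sigma\rangle<\langle\Sigma_V\rangle$.*

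To measure how much the weight can matter, let $H$ be the limit of the expected number of selection errors, of both kinds, divided by the expected number of nonzero coefficients. The empty model has $H=1$.

**Theorem 5.** (Failure of the usual weights) *For every $\delta\in(0,1)$, there are $B$ and $\Sigma\preceq\Sigma_V$ satisfying the conditions of Theorem 4 such that the following hold.*

*(i) With the validation sample alone, $H\ge1-\delta$ for every $\lambda$ and every weight satisfying (A2)–(A3).*

*(ii) With the surrogates, $H\ge1-\delta$ for every $\lambda$ if $S=\Sigma^{-1}$ or $S=I$.*

*(iii) With the surrogates, $H\le\delta$ for $S=(\Sigma+aI)^{-1}$, with suitable $a>0$ and $\lambda$.*

## 6. Conclusion

With many coefficients of moderate size, the inverse covariance matrix is in general not the best weight for the asymptotic likelihood-based LASSO. Under incoherence, one extra tuning parameter is enough to reach the optimum. Incoherence is also exactly the condition under which the scalar description (4.1) holds for all weights that are functions of $\Sigma$.

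The results have limits. Optimality is proved among weights satisfying (A2)–(A3), and not among all positive definite matrices. The penalty level is common and nonrandom, so the adaptive levels $\lambda/|\bar\beta_j|$ used by Leng and Leung (2011) are not covered. Condition (A3) excludes substantial variation among standard errors, as well as strong pairwise correlations involving a positive fraction of the coordinates. Finally, we need a normal preliminary estimator whose covariance is well conditioned and does not depend on $\beta$. This permits $p$ proportional to $n$ in the example of Section 2.2, but it does not permit $p>n$.

## Appendix: Proofs

We construct an approximate solution of (2.2) by a message passing iteration started in its stationary state, an idea of Bolthausen (2014). As in Wang, Zhong and Fan (2024), we expand its moments in graphs and compare them with those of a rotationally invariant model. Lemma 2 makes this comparison possible under (2.3) alone. Constants $C$ do not depend on $p$.

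**Lemma 1.** *Let $M\succeq0$, let $v_i\in\lambda\,\partial\|b_i\|_1$ for $i=1,2$, and put $\Delta=b_1-b_2+M(v_1-v_2)$. Then*
$$|b_1-b_2|\le|\Delta|+(2\lambda\|M\|\sqrt p\,|\Delta|)^{1/2}.$$
*If $M\succeq I/C_0$, then also $|v_1-v_2|\le C_0|\Delta|$.*

**Proof.** Monotonicity of the subdifferential gives
$$(v_1-v_2)'M(v_1-v_2)\le\Delta'(v_1-v_2)\le2\lambda\sqrt p\,|\Delta|.$$
Both claims follow. ∎

Call a finite multigraph *even* if it is connected and all its degrees are even. Loops are allowed. Fix a root $o$, orient each edge $e$ from $e^-$ to $e^+$, and attach to it a $p\times p$ matrix $A_e$. Define

$$\mathrm{val}_j=\sum_{i:\ i(o)=j}\ \prod_e(A_e)_{i(e^-),\,i(e^+)},$$

where $i$ ranges over all maps from the vertices to $\{1,\ldots,p\}$.

We use the theorem of Tutte (1961) and Nash-Williams (1961): a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $m$ parts has at least $2(m-1)$ edges between different parts.

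**Lemma 2.** *For a fixed even graph with all $A_e\in\mathfrak A$, there is a number $c_0$ such that $p^{-1}\sum_j|\mathrm{val}_j-c_0|\to0$. It depends only on the graph and on the limiting normalized traces of products of the $A_e$ and their transposes.*

**Proof.** We first show that, for arbitrary matrices on an even graph and any edge $e_0$,

$$\sum_j|\mathrm{val}_j|\le\|A_{e_0}\|_*\prod_{e\ne e_0}\|A_e\|. \tag{A.1}$$

Bounds of this type are due to Mingo and Speicher (2012). Multiply the matrices along an Euler circuit, transposing where necessary. If a vertex is visited $m$ times, insert at these visits the matrices $D_1,\ldots,D_{m-1}$ and $D_1\cdots D_{m-1}$. The $D$'s are diagonal with independent random signs, and are independent across vertices. Also insert $\mathrm{diag}(\mathrm{sgn}\,\mathrm{val}_j)$ at one visit to the root. Taking expectations forces all visits to a vertex to carry the same index. The expected trace of the product is therefore $\sum_j|\mathrm{val}_j|$, and (A.1) follows.

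We now use induction on the number of edges. With no edges, $\mathrm{val}_j=1$. Otherwise write $A_e=\langle A_e\rangle I+(A_e-\langle A_e\rangle I)$ and expand. An edge carrying $I$ can be contracted, or deleted if it is a loop, and the graph remains even. We may therefore assume that all $\langle A_e\rangle=0$. If a vertex other than the root has degree two, multiply its two matrices and remove it. This again reduces the number of edges. We show that $c_0=0$ in all remaining cases.

By (2.3), setting $o(p)$ rows of each $A_e$ to zero leaves all entries bounded in absolute value by some $\mu=\mu_p\to0$. This does not increase the operator norm, and the change has trace norm $o(p)$. By (A.1), we may make this replacement. If there is a loop, replace its matrix by its diagonal part, whose norm is at most $\mu$, and apply (A.1). Assume from now on that there are no loops.

Every cut in an even graph has positive even size. If some vertex set avoiding the root has exactly two outgoing edges, let $\mathcal U$ be a minimal such set. Otherwise let $\mathcal U$ be the whole vertex set. In both cases $|\mathcal U|\ge2$, and every nonempty proper subset of $\mathcal U$ has at least four outgoing edges.

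A partition of $\mathcal U$ into $m\ge2$ parts thus has at least $(4m-2)/2=2m-1$ edges between parts. Even after one edge inside $\mathcal U$ is set aside, the graph induced on $\mathcal U$ has two edge-disjoint spanning trees $\mathcal T_1$ and $\mathcal T_2$.

Fix the index of any one vertex of $\mathcal U$ and sum over the other indices in $\mathcal U$. Bound the edge set aside by $\mu$, and the other non-tree edges by constants. The Cauchy–Schwarz inequality gives

$$\sum_i\prod_{e\subset\mathcal U}|(A_e)_{i(e^-),i(e^+)}|
\le C\mu\prod_{m=1}^2\Big\{\sum_i\prod_{e\in\mathcal T_m}(A_e)^2_{i(e^-),i(e^+)}\Big\}^{1/2}\le C\mu. \tag{A.2}$$

For the last step, remove the leaves of each tree in turn, using the bounded Euclidean norms of rows and columns.

If $\mathcal U$ is the whole vertex set, (A.2) gives $|\mathrm{val}_j|\le C\mu$. Otherwise, sum the product over the edges inside $\mathcal U$, keeping fixed the indices at the inner endpoints of the two outgoing edges. This defines a matrix, which is diagonal if those endpoints coincide. By (A.2), its absolute row and column sums are at most $C\mu$, and hence so is its operator norm. We can therefore replace $\mathcal U$ and its two outgoing edges by a single edge whose matrix has norm at most $C\mu$. The new graph is even, so (A.1) completes the proof. ∎

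For the next lemma, let $M\succeq0$ have bounded norm and satisfy (A3); it may be singular. Let $(\tau,\theta)$ solve (3.2). Put $K=I-T$, $w=T\xi$ and $\chi_j=\tanh\beta_j$. Then

$$\langle K\rangle=0,\qquad \tau^2=\omega\langle K^2\rangle+\langle T\Sigma T\rangle .$$

Let $P$ be a polynomial in two variables such that

$$P(-x,-y)=-P(x,y),\quad EP^2(\tanh B,\tau G)=\omega,\quad E\{G\,P(\tanh B,\tau G)\}=0. \tag{A.3}$$

Starting from an independent $u^0\sim N(0,\omega I)$, define

$$e^t=Ku^t+w,\qquad u_j^{t+1}=P(\chi_j,e_j^t). \tag{A.4}$$

Define scalar variables recursively as follows. The variables $B$ and $U_0\sim N(0,\omega)$ and the centered Gaussian sequence $(G_t)$ are independent, with

$$U_{t+1}=P(\tanh B,G_t),\qquad EG_sG_t=\langle K^2\rangle EU_sU_t+\langle T\Sigma T\rangle. \tag{A.5}$$

By induction, $EU_t^2=\omega$ and $EG_t^2=\tau^2$. The last condition in (A.3) gives $EU_sG_t=0$ for all $s$ and $t$.

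**Lemma 3.** *For every fixed $t$ and every polynomial $Q$,*
$$\frac1p\sum_j\big|EQ(\chi_j,e_j^0,\ldots,e_j^t)-EQ(\tanh B,G_0,\ldots,G_t)\big|\to0 .$$

**Proof.** *Step 1: the limit depends only on traces.* It suffices to consider a monomial $Q$. If its degree is odd, both expectations vanish by symmetry.

For even degree, expand (A.4) into a finite sum over rooted trees. Edges carry $K$, and vertices carry factors $\chi$, $w$ or $u^0$. Since $P$ is odd, the number of edges plus the number of factors is even at every vertex.

Take expectations by the moment–cumulant formula. Gaussian factors are paired, and each pair adds an edge carrying $T\Sigma T$ or $\omega I$. The factors $\chi$ are grouped into blocks of even size, because odd cumulants vanish. Each block contributes a constant and identifies its vertices. All the resulting graphs are even. By Lemma 2, the expectations converge, in the required averaged sense, to a constant that depends on the matrices only through limiting traces.

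This constant is unchanged if $(\Sigma,M)$ is replaced by $(O\Sigma O',OMO')$, for almost every sequence of Haar matrices $O$. We identify it in that model, where

$$e^t=O(KO'u^t+w)$$

and $w\sim N(0,T\Sigma T)$ is independent of $(O,\beta,u^0)$.

*Step 2: the Haar model.* We use the conditioning method of Rangan, Schniter and Fletcher (2019) and Takeuchi (2020). Write $x\simeq y$ if $|x-y|^2/p\to0$ in probability.

We construct Gaussian vectors $\tilde x^t$ and $\tilde e^t$ with i.i.d. rows, whose covariances across $t$ are $EU_sU_t$ and $EG_sG_t$, respectively. The two arrays will be independent of each other and of $(\beta,u^0,w)$. Put $\tilde u^0=u^0$, $\tilde u^{t+1}=P(\chi,\tilde e^t)$ and $\tilde y^t=K\tilde x^t+w$. The construction will ensure that

$$O'\tilde u^t\simeq\tilde x^t,\qquad O\tilde y^t\simeq\tilde e^t. \tag{A.6}$$

For the vectors already constructed, the law of large numbers and the concentration of Gaussian quadratic forms give the following limits of inner products divided by $p$.

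- The pairs $(\tilde u^s,\tilde u^t)$ and $(\tilde x^s,\tilde x^t)$ have limit $EU_sU_t$.
- The pairs $(\tilde e^s,\tilde e^t)$ and $(\tilde y^s,\tilde y^t)$ have limit $EG_sG_t$.
- The pairs $(\tilde u^s,\tilde e^t)$ and $(\tilde x^s,\tilde y^t)$ have limit zero, because $EU_sG_t=0$ and $\langle K\rangle=0$.

Reveal $O'\tilde u^0,O\tilde y^0,O'\tilde u^1,O\tilde y^1,\ldots$ in this order. Skip $\tilde u^t$ if $U_t$ lies in the span of the earlier $U$'s, and skip $\tilde y^t$ if $G_t$ lies in the span of the earlier $G$'s. The revealed vectors then have nonsingular limiting Gram matrices. Given the past, $O$ is a uniformly distributed isometry between the orthogonal complements of the two revealed subspaces.

At the step for $\tilde u^t$, write $U_t=\sum_{s<t}c_sU_s+U^\perp$, where $U^\perp$ is orthogonal to the earlier $U$'s and has variance $\sigma^2$. By the limits above, the projection of $\tilde u^t-\sum_sc_s\tilde u^s$ on the revealed subspace has norm $o_P(\sqrt p)$. Its remaining component is mapped to a uniform direction in a subspace of bounded codimension. On an enlarged probability space, its image is therefore $\simeq\sigma g$, where $g$ is standard normal and independent of the past. This also holds for a skipped step, with $\sigma=0$.

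Set $\tilde x^t=\sum_sc_s\tilde x^s+\sigma g$. The step for $\tilde y^t$ is the same, with the $G$'s in place of the $U$'s. This proves (A.6).

By Step 1, all empirical moments of the $e^t$ are bounded in probability. The Cauchy–Schwarz inequality then shows that coordinatewise polynomial maps preserve $\simeq$. Induction using (A.6) gives $u^t\simeq\tilde u^t$ and $e^t\simeq\tilde e^t$. Hence the empirical average of $Q$ converges in probability to $EQ(\tanh B,G_0,\ldots,G_t)$. Given $O$, this average has bounded second moment, by Step 1 applied to $Q^2$. Its conditional expectation therefore has the same limit in probability, which identifies the constant. ∎

**Proof of Theorem 1.** *Existence of a solution.* Given $\kappa\in[1/C_0,C_0]$ and $\tau>0$, evaluate (3.1) at $\theta=\lambda\kappa$ and put $d=\kappa\alpha/(1-\alpha)$. Define

$$\kappa_1=\langle(M+dI)^{-1}\rangle^{-1}-d,\qquad T_1=(\kappa_1+d)(M+dI)^{-1},$$
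$$\tau_1^2=\omega\langle(I-T_1)^2\rangle+\langle T_1\Sigma T_1\rangle .$$

Then $\kappa_1\in[1/C_0,C_0]$, $\langle T_1\rangle=1$ and $\|T_1\|\le C_0^2$. Moreover,
$$\|I-T_1\|\le\frac{C_0}{C_0^{-1}+d},\qquad \omega\le\frac{\theta^2}{(1-\alpha)^2}=\lambda^2(\kappa+d)^2 .$$
Hence $1/C_0\le\tau_1^2\le\lambda^2C_0^6+C_0^5$. The map $(\kappa,\tau)\mapsto(\kappa_1,\tau_1)$ is continuous, so Brouwer's theorem gives a fixed point. Since $\kappa+d=\kappa/(1-\alpha)$, we have $T_1=T$ at that point, and (3.2) holds.

*Convergence of the iteration.* Take any solution of (3.2), and put $\kappa=\theta/\lambda$. This paragraph and the next allow $M$ to be singular. Let

$$F(b,e)=e-\frac{\psi_\theta(b+e)}{1-\alpha}.$$

The function $F$ is odd. At $(B,\tau G)$ it satisfies $EF^2=\omega$, $E(GF)=0$ and $E(\partial_eF)^2=\alpha/(1-\alpha)$.

Since $T\preceq I/\alpha$, $\langle T\rangle=1$, and $T$ is bounded below by a positive multiple of $I$, we have $\langle T(I/\alpha-T)\rangle>0$. Thus $\langle K^2\rangle=\langle T^2\rangle-1<(1-\alpha)/\alpha$, or equivalently

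$$\langle K^2\rangle\,E(\partial_eF)^2<1. \tag{A.7}$$

Project $F$ in $L^2$ onto the polynomials in $(\tanh B,\tau G)$ of degree at most $m$ in each variable, and rescale the result to have second moment $\omega$. For large $m$, this gives a polynomial $P$ satisfying (A.3), with $E(P-F)^2$ arbitrarily small. The projection truncates the Hermite expansion in $G$ and contracts each coefficient. The rescaling factor tends to one, so (A.7) also holds for $P$ when $m$ is large.

The Hermite expansion, (A.5), and the inequality $1-x^l\le l(1-x)$ on $[-1,1]$ now give

$$E(G_{t+1}-G_t)^2\le\langle K^2\rangle\,E(\partial_eP)^2\;E(G_t-G_{t-1})^2,\qquad t\ge1 .$$

Therefore $E(G_{t+1}-G_t)^2\to0$ as $t\to\infty$.

*An approximate solution of (2.2).* Put
$$\tilde r=\beta+e^t,\quad \tilde\beta=\mathrm{soft}_\theta(\tilde r),\quad \tilde v=\psi_\theta(\tilde r)/\kappa,\quad u=F(\beta,e^t).$$
Then $\tilde v\in\lambda\,\partial\|\tilde\beta\|_1$. Using $\psi_\theta(\tilde r)=(1-\alpha)(e^t-u)$ and $T^{-1}-I=(1-\alpha)(M/\kappa-I)$, we obtain

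$$\begin{aligned}
\tilde\beta+M\tilde v-Z&=e^t-\xi+(T^{-1}-I)(e^t-u)\\
&=T^{-1}\{e^t-e^{t+1}+K(u^{t+1}-u)\}.
\end{aligned} \tag{A.8}$$

The limit law in Lemma 3 is determined by its moments. By a diagonal argument, each moment converges uniformly outside a single set of $o(p)$ indices. The exceptional indices contribute negligibly, because averaged higher moments are bounded. Consequently $(\beta_j,\tilde r_j)\rightsquigarrow(B,B+\tau G)$, and

$$\limsup_p\frac1pE|\tilde\beta+M\tilde v-Z|^2\le C\{E(G_{t+1}-G_t)^2+E(P-F)^2\}. \tag{A.9}$$

The right side is arbitrarily small if we choose first $m$ and then $t$ large.

*Conclusion.* Under (A2), Lemma 1 and (A.9) make $\limsup_pp^{-1}E|r-\tilde r|^2$ arbitrarily small. This proves the convergence of $(\beta_j,r_j)$. The identity $\hat\beta=\mathrm{soft}_\theta(r)$ follows from (2.2).

Given $B$, the density of $\mathrm{soft}_\theta(B+\tau G)$ on $(0,\infty)$ is that of $N(B-\theta,\tau^2)$. The limit law (4.1) therefore determines $(\tau,\theta)$. Every solution of (3.2) gives this limit law, so the solution is unique. ∎

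**Proof of Theorem 2.** Theorem 1 shows that (i) implies (ii). For the converse, take $M=\Sigma^m$, $\lambda=1$ and $\beta=b\zeta$, where $\zeta$ has independent random signs and $b\ge1$. Put

$$Y_j=\zeta_j(\xi-M\zeta)_j=-M_{jj}+\zeta_j\xi_j-\sum_{l\ne j}M_{jl}\zeta_j\zeta_l .$$

These variables are uniformly sub-Gaussian, and their laws do not depend on $b$.

The vector with coordinates $\zeta_j(b+Y_j)_+$ has $\zeta$ as a subgradient. This pair satisfies (2.2) up to a residual whose $j$th coordinate has absolute value $(b+Y_j)_-$ and mean square at most $C/b^2$. By the second bound in Lemma 1,

$$\frac1p\sum_jE\{\zeta_j(\hat\beta_j-\beta_j)-Y_j\}^2\le C/b^2 .$$

Let $\mathcal Q_b$ be the law of $\mathrm{soft}_\theta(b+\tau G)-b$, with the constants supplied by (ii). Its second moment is bounded uniformly in $b$. In the bounded Lipschitz distance $d_{BL}$, we have $\limsup_pp^{-1}\sum_jd_{BL}(Y_j,\mathcal Q_b)\le C/b$.

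The variable defining $\mathcal Q_b$ equals $\tau G-\theta$ unless it is at most $-b$. By Chebyshev's inequality, $\mathcal Q_b$ is thus within total variation $C/b^2$ of a normal law. Let $b\to\infty$ along a sequence on which $\mathcal Q_b$ converges. The limit $\mathcal Q$ is normal, possibly degenerate, and $p^{-1}\sum_jd_{BL}(Y_j,\mathcal Q)\to0$.

By uniform sub-Gaussianity, the means and fourth cumulants of the $Y_j$ converge in the same averaged sense. They equal $-M_{jj}$ and $-2\sum_{l\ne j}M_{jl}^4$, respectively. The former approach a constant and the latter approach zero. This is (2.3) for $\Sigma^m$. ∎

**Proof of Theorem 3.** Fix $\tau$, and put $A=\Sigma+\omega I$ and $T_0=h(\Sigma)$. The matrix $D=cI-AT_0$ is nonnegative definite and satisfies $DT_0=D/\alpha$. For any symmetric $T\in\mathfrak A$ with $T\preceq I/\alpha$ and $\langle T\rangle=1$,

$$\begin{aligned}
\langle TAT\rangle-\langle T_0AT_0\rangle
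&=\langle(T-T_0)A(T-T_0)\rangle+2\langle D(I/\alpha-T)\rangle\\
&\ge\omega\langle(T-T_0)^2\rangle .
\end{aligned} \tag{A.10}$$

No commutation between $T$ and $\Sigma$ is used. The same calculation for scalars gives

$$\Psi(\tau)=\min\big\{E\,Y^2(X+\omega)-\omega:\ X\sim\nu,\ 0\le Y\le1/\alpha,\ EY=1\big\}, \tag{A.11}$$

where the minimum is over joint laws of $(X,Y)$. Taking $Y=1$, and using $EY^2\ge1$ in general, we get $1/C_0\le\Psi\le C_0$. Since $\Psi$ is continuous, the smallest positive root $\tau_*$ exists. Also, $\tau^2\ge\Psi(\tau)$ implies $\tau\ge\tau_*$.

(i) By (3.2) and (A.10), $\tau^2\ge\Psi(\tau)+\omega\langle(T-T_0)^2\rangle$. Hence $\tau\ge\tau_*$. Equality forces $\langle(T-T_0)^2\rangle=0$. Both matrices have bounded inverses, so then $\langle(T^{-1}-T_0^{-1})^2\rangle=0$. At $\tau=\tau_*$, (3.3) and (3.4) give

$$T_0^{-1}=\alpha I+M_*/c . \tag{A.12}$$

Comparing this with the definition of $T$ proves the assertion about $M$.

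(ii) By (A.12), $(\tau_*,k\tau_*)$ solves (3.2) for $(M_*,\lambda_*)$. Theorem 1 gives the first claim.

In general, the construction leading to (A.9) applies to $M_*$. The solution for $M_*+\eta I$ satisfies (2.2) for $M_*$ up to a residual of norm at most $\eta\lambda_*\sqrt p$. By the first bound in Lemma 1, its limit law (4.1) is within Wasserstein distance $O(\sqrt\eta)$ of the law with parameters $(\tau_*,k\tau_*)$.

Its parameters $(\tau_\eta,\theta_\eta)$ stay bounded. Indeed, $\langle T\rangle=1$ forces $\theta_\eta\le\lambda_*(\sup_p\|M_*\|+\eta)$, and the bounded second moment of the limit law then bounds $\tau_\eta$. Also $\tau_\eta^2\ge1/C_0$. Since the law determines the parameters, every limit point equals $(\tau_*,k\tau_*)$.

(iii) As $k\to\infty$, $\tau_*^2$ stays in $[1/C_0,C_0]$. Thus $\alpha\to0$ and, by (3.1), $\omega\to EB^2$. The condition $\int h\,d\nu=1$ implies $c\le C_0+\omega$, so $a\to EB^2>0$.

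Suppose the support of $\nu$ has at least two points. On that support, $(s+a)_+$ can never be a positive constant, and it can be a positive multiple of $s$ only if $a=0$. The remaining claims follow from (i). ∎

**Proof of Proposition 1.** Let $\phi$ be bounded and Lipschitz. By Lemma 1, $p^{-1}\sum_j\phi(r_j)$ is a $Cp^{-1/2}$-Lipschitz function of $(\beta,\Sigma^{-1/2}\xi)$, which has independent coordinates. Clipping these coordinates at a large constant changes the statistic by an arbitrarily small amount in $L^2$, uniformly in $p$.

By the bounded differences inequality, the clipped vector is, with probability tending to one, within Hamming distance $p^{2/3}$ of any given set of probability at least $1/2$. It is then within Euclidean distance $o(\sqrt p)$ of that set. Hence the statistic concentrates around its median.

With Theorem 1, this shows that the empirical law of the $r_j$ converges weakly, in probability, to that of $B+\tau G$. Therefore $\hat\alpha\to\alpha$. The function $\kappa\mapsto\langle\{\alpha I+(1-\alpha)M/\kappa\}^{-1}\rangle$ is strictly increasing, so $\hat\kappa\to\theta/\lambda$. Since $(\theta/\lambda)v=\psi_\theta(r)$, (3.1) gives $\hat q\to q=\tau^2+\omega$.

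Finally, (3.2) says that $q=\langle T\Sigma T\rangle+\omega\langle T^2\rangle$. Solving for $\omega$ and substituting in $\tau^2=q-\omega$ gives the consistency of $\hat\tau^2$. ∎

**Proof of Theorem 4.** The ordered eigenvalues of $\Sigma$ are at most those of $\Sigma_V$. We can therefore couple variables $X\le X_V$ that have the two limiting spectral laws.

At $\tau=\tau_{*V}$, let $h_V$ be the function (3.3) for $\Sigma_V$, and use $Y=h_V(X_V)>0$ in (A.11). This gives
$$\Psi(\tau_{*V})\le\tau_{*V}^2-E\,Y^2(X_V-X).$$
Hence $\tau_*\le\tau_{*V}$. If $EX<EX_V$, then $\tau_{*V}$ is not a root of $\tau^2=\Psi(\tau)$, and the inequality is strict. ∎

**Proof of Theorem 5.** Define $z>0$ by $2\Phi(-z)=\delta$. For a small $\varepsilon\le1/32$, define $k_0$ by $2\Phi(-k_0)=\delta\varepsilon/2$, and put $b=2(k_0+z)$ and $L=2b^2$.

Let $B$ equal $0$ with probability $1-\varepsilon$, and each of $\pm b$ with probability $\varepsilon/2$. Let $\nu$ put masses $4\varepsilon$, $1/2-4\varepsilon$ and $1/2$ at the points $\varepsilon$, $1$ and $L$. The first example of Section 2.2 supplies an incoherent $\Sigma$ with these three eigenvalues and limiting spectrum $\nu$. Take $\Sigma_V=LI$.

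Consider any parameters $(\tau,\theta)$ that give $H<1-\delta$, and write $k=\theta/\tau$. Then $2(1-\varepsilon)\Phi(-k)<\varepsilon$ and the power exceeds $\delta$. The power is at most $2\Phi(b/\tau-k)$. For $\varepsilon$ small enough, depending only on $\delta$, it follows that

$$\alpha\le2\varepsilon,\qquad k\ge z+7,\qquad b/\tau\ge k-z\ge7. \tag{A.13}$$

With the validation sample alone, (3.2) gives $\tau^2\ge L$. With the surrogates and $S=I$, it gives $\tau^2=\langle\Sigma\rangle\ge L/2$. In both cases $b/\tau\le1$, contradicting (A.13). This proves (i) and the assertion about $S=I$.

Next suppose that these parameters solve (3.2) for $M=(\Sigma+a_0I)_+$ with $a_0\le0$. This includes $S=\Sigma^{-1}$. The eigenvalues of $T$ are $g(s)=1/\{\alpha+c'(s+a_0)_+\}$ for some $c'>0$.

Since $4\varepsilon g(\varepsilon)\le1$ and $\alpha\le2\varepsilon$, we have $c'(\varepsilon+a_0)_+\ge2\varepsilon$. The ratio $(s+a_0)_+/s$ is nondecreasing, so $g(s)\le1/2$ for $s\ge1$. Now $\langle T\rangle=1$ forces $4\varepsilon g(\varepsilon)\ge1/2$. Hence
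$$\langle T^2\rangle-1\ge\frac1{16\varepsilon}-1\ge\frac1{32\varepsilon}.$$

On the other hand, (A.13) gives
$$E\psi_\theta(b+\tau G)\ge\min(b,\theta)-\tau E|G|\ge6\tau.$$
Conditioning on $B$ in (3.1) and applying Jensen's inequality, we get $\omega\ge36\varepsilon\tau^2$. Then (3.2) yields
$$\tau^2\ge\omega(\langle T^2\rangle-1)\ge\tfrac{36}{32}\tau^2,$$
a contradiction. This completes (ii).

For (iii), take $k=k_0$. At $\tau=2$ we have $\alpha\le2\varepsilon$ and
$$\omega\le4\Big\{\frac{1+\varepsilon k_0^2}{(1-2\varepsilon)^2}-1\Big\}\le2$$
for small $\varepsilon$, because $k_0^2=O\{\log(1/\varepsilon)\}$. The choice $Y=2\cdot1(X\le1)$ in (A.11) gives $\Psi(2)\le2+\omega\le4$. Thus $\tau_*\le2$.

At the parameters $(\tau_*,k_0\tau_*)$, false selections contribute at most $\delta/2$ to $H$. Omissions contribute at most $\Phi(k_0-b/2)=\delta/2$. Hence $H\le\delta$.

It suffices to prove the theorem for $\delta<1/2$, in which case $H<1-\delta$. The preceding contradiction then rules out $a\le0$ in (3.4). So $a>0$, and Theorem 3(ii) shows that $S=(\Sigma+aI)^{-1}$ attains these parameters. ∎

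## References

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* **58**, 1997-2017.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. *Comm. Math. Phys.* **325**, 333-366.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**, 170-196.

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.* **21**.

Chen, Y. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. *J. Roy. Statist. Soc. Ser. B* **62**, 449-460.

Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* **45**, 39-76.

Dudeja, R., Sen, S. and Lu, Y. M. (2024). Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inform. Theory* **70**.

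Gerbelot, C., Abbara, A. and Krzakala, F. (2020). Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices. *Proc. 33rd Conference on Learning Theory*.

Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. *Electron. J. Statist.* **9**, 1150-1172.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Leng, C. and Leung, D. H.-Y. (2011). Model selection in validation sampling: An asymptotic likelihood-based LASSO approach. *Statist. Sinica* **21**, 659-678.

Li, Y. and Sur, P. (2023). Spectrum-aware debiasing: A modern inference framework with applications to principal components regression. arXiv:2309.07810.

Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* **5**, 2020-2033.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* **262**, 2272-2288.

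Nash-Williams, C. St. J. A. (1961). Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.* **36**, 445-450.

Rangan, S., Schniter, P. and Fletcher, A. K. (2019). Vector approximate message passing. *IEEE Trans. Inform. Theory* **65**, 6664-6684.

Takeuchi, K. (2020). Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. *IEEE Trans. Inform. Theory* **66**, 368-386.

Tutte, W. T. (1961). On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.* **36**, 221-230.

Wang, H. and Leng, C. (2007). Unified LASSO estimation via least squares approximation. *J. Amer. Statist. Assoc.* **102**, 1039-1048.

Wang, T., Zhong, X. and Fan, Z. (2024). Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.* **34**.

Wu, D. and Xu, J. (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. arXiv:2006.05800.
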